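# Streaming Set Cover in One Pass: The Exact Approximation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barlow, Konrad and Nandasena [ALENEX 2021] showed that the one-pass Emek-Rosén algorithm approximates unweighted Set Cover within a factor $4\sqrt{2\Delta}$, where $\Delta$ bounds the set size. The best known guarantee is about $2\sqrt{\Delta}$.

In this paper, we determine how far these bounds can be improved. For every fixed $\Delta\ge2$, the optimal factor for one-pass semi-streaming algorithms that output a cover is an explicit number $\rho(\Delta)=\sqrt{2\Delta}-\frac13+O(\Delta^{-1/2})$. Beating it by any constant requires $n^{1+\Omega(1/\log\log n)}$ bits on $n$ elements, even with randomisation. Conversely, for any fixed $\varepsilon>0$ and any $\Delta$ known in advance, a deterministic algorithm achieves $(1+\varepsilon)\rho(\Delta)$ with $O(n)$ words of memory and exponential-time post-processing. This algorithm also improves the leading constant of the best known $p$-pass guarantee, for every fixed $p$.

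## 1 Introduction

In the Set Cover problem, we are given $m$ subsets of an $n$-element universe and wish to cover the universe with as few of them as possible. When the sets do not fit in memory, it is natural to read them once, in an arbitrary order, while storing only $\widetilde O(n)$ bits. Such an algorithm is called *semi-streaming*.

Emek and Rosén [7] gave a one-pass semi-streaming $O(\sqrt n)$-approximation. Barlow, Konrad and Nandasena [5] found that it performs well on real data, where the largest set size $\Delta$ is usually far below $n$. They therefore analysed it in terms of $\Delta$, obtaining the factor $4\sqrt{2\Delta}$, and $8(p+1)\Delta^{1/(p+1)}$ for a $p$-pass extension. They also noted that Progressive Greedy, the threshold algorithm of Chakrabarti and Wirth [6], achieves $(p+1)\Delta^{1/(p+1)}$. This is $2\sqrt\Delta$ in one pass.

Known lower bounds do not identify the right function of $\Delta$. Chakrabarti and Wirth rule out factors below $0.99\,n^{1/(p+1)}/(p+1)^2$. In one pass this leaves a gap of about 8, and their instances contain sets nearly as large as the universe. Assadi, Khanna and Li [3] and Assadi and Sundaresan [4] give space trade-offs in terms of $n$ and $m$, which do not determine leading constants. The exception is $\Delta=2$. Assadi, Jiang and Xiang [1, 2] recently proved that the greedy algorithm is optimal for one-pass semi-streaming matching, even on graphs with a perfect matching. It follows that $3/2$ is optimal for Edge Cover.

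**Our Contributions** We determine the optimal one-pass factor for every fixed $\Delta$. Let $b_2=3/4$ and $b_3=2/3$. For $\Delta\ge4$, let $b_\Delta\in(0,1)$ be the solution of
$$b+(1-b)\ln(1-b)=1/\Delta .$$
Define $\rho(\Delta)=\Delta\, b_\Delta$. We prove the following for every fixed $\varepsilon>0$.

- For fixed $\Delta\ge2$, outputting a $(\rho(\Delta)-\varepsilon)$-approximate cover in one pass requires $n^{1+\Omega(1/\log\log n)}$ bits (Theorem 3.1).
- For every known $\Delta\ge2$, fixed or not, one pass and $O(n\log(mn))$ bits suffice for the factor $(1+\varepsilon)\rho(\Delta)$ (Theorem 4.1). The algorithm is deterministic, and takes exponential time after the stream ends.
- Under the same conditions, $p$ passes suffice for the factor $(1+\varepsilon)(p+1)(\Delta/2)^{1/(p+1)}$ (Theorem 5.1).

Thus, as $\Delta$ grows, the one-pass bound of [5] can be improved by a factor of 4 and no more. Table 1 gives some values.

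| $\Delta$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Emek-Rosén [5] | 8 | 9.80 | 11.31 | 12.65 | 17.89 | 56.57 |
| Progressive Greedy | 1.5 | 2 | 2.5 | 3 | 4.67 | 18.1 |
| Optimal factor $\rho(\Delta)$ | 1.5 | 2 | 2.470 | 2.807 | 4.125 | 13.805 |

Table 1: One-pass guarantees. Progressive Greedy is given its best threshold (Observation 4.1).

Our lower bound builds on [1, 2]. From there we take the hidden index for each batch, the gambler's-ruin walks with random delays, and the idea of using an element when its walk is at an extreme. Hiding an index among nearly orthogonal vectors goes back to [8, 9]. In [2], the two ends of an edge follow mirror-image walks. With $\Delta$ walks, some stop while others continue, so the coupling must depend on the history. We achieve this by making each element a decision tree. The exact constant then comes from a perfect packing of the walks' minima.

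Our algorithm builds a fractional cover using exponential prices, as is common in online allocation [12]. Independent rounding would lose the improvement over $2\sqrt\Delta$. The new step is to build a fractional cover that can be rounded almost without loss.

## 2 Preliminaries

**2.1 Problem Definition** An instance consists of a universe $\mathcal U$ of size $n$ and $m$ sets, each of size at most $\Delta$, whose union is $\mathcal U$. Each set has an identifier of $O(\log(mn))$ bits. A solution lists the identifiers of input sets that together cover $\mathcal U$. We write $\mathsf{Opt}$ for a smallest solution, so $n\le\Delta|\mathsf{Opt}|$.

**2.2 Streaming** The sets arrive one at a time with their identifiers, in an arbitrary order. The algorithm knows $n$ and $\Delta$, and is charged for memory only. A randomised algorithm must meet its guarantee with probability at least $2/3$ on every stream.

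**2.3 The Function $\rho$** Let
$$\phi(x)=x+(1-x)\ln(1-x)=\sum_{i\ge2}\frac{x^i}{i(i-1)},$$
so that $\phi(b_\Delta)=1/\Delta$ for $\Delta\ge4$. The series gives $\rho(\Delta)=\sqrt{2\Delta}-\frac13+O(\Delta^{-1/2})$. For all $\Delta\ge2$ we have $b_\Delta\le3/4$ and $\sqrt\Delta\le\rho(\Delta)<\sqrt{2\Delta}$. From now on we write $b=b_\Delta$ and $\rho=\rho(\Delta)$.

Consider a Brownian motion started at $b$ and stopped at 0 or 1. Its minimum $X$ satisfies
$$\Pr[X\le s]=\frac{1-b}{1-s}\qquad(0\le s\le b),\tag{1}$$
and has mean $\phi(b)$. The value of $b$ is chosen so that $\Delta$ copies of $X$ fit into a unit bin.

**Lemma 2.1.** *For every $\Delta\ge2$, there are jointly distributed $X_1,\dots,X_\Delta$, each with distribution (1), such that $X_1+\dots+X_\Delta\le1$.*

*Proof.* See Appendix A. ◻

## 3 Lower Bound

We give the elements weights in $[0,1]$, with average about $b$, that depend on a random key. The universe has a cover of about $n/\Delta$ sets. However, every set of weight above 1 arrives among many sets of weight at most 1, and before the part of the key that distinguishes them. An algorithm with little memory retains few of the heavy sets, so it needs about $bn$ sets to cover the universe.

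Throughout this section, $\Delta$ and a small $\delta>0$ are fixed.

**3.1 Walks and Teams** Let $N$ and $P$ be constants chosen below, and let $N_0=\lfloor bN\rfloor-1$. Let $\mathrm{step}:\mathbb Z_6\to\{-1,0,1\}$ take the values $1,1,0,-1,-1,0$ at $0,\dots,5$. For every $c\in\mathbb Z_6$,
$$\mathrm{step}(c)+\mathrm{step}(c+3)=0,\qquad \mathrm{step}(c)+\mathrm{step}(c+2)+\mathrm{step}(c+4)=0.\tag{2}$$

**Definition 3.1. (Type)** *A type is a pair $(\sigma,\omega)$ with $\sigma\in\{0,\dots,P-1\}$ and $\omega\in\mathbb Z_6^P$. Its height $h_t(\sigma,\omega)$ is $N_0$ for $t\le\sigma$. For $\sigma\le t<P$, we set $h_{t+1}=h_t+\mathrm{step}(\omega_{t+1})$ if $0<h_t<N$, and $h_{t+1}=h_t$ otherwise.*

**Definition 3.2. (Team)** *For $0\le t<P$, a team at time $t$ is a set of at most $\Delta$ types, all with $\sigma\le t$, whose heights $h_t$ sum to at most $N$.*

**Lemma 3.1.** *There are $N$ and $P$ such that $N_0/N\ge b-\delta$ and the $P6^P$ types can be partitioned into at most $(1/\Delta+3\delta)P6^P$ teams.*

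*Proof.* Take $N\ge8/\delta$ large enough that $N_0\ge1$. Then $N_0/N\ge b-\delta$ and $N-N_0\le(1+\delta)(1-b)N$.

Let $Z$ be the minimum of a walk that starts at $N_0$, takes uniform steps in $\{-1,0,1\}$, and stops at 0 or $N$. By gambler's ruin, $\Pr[Z\le i]=(N-N_0)/(N-i)$ for $0\le i\le N_0$. Hence, for $1\le i\le N_0$ and $X$ as in (1),
$$\Pr[Z=i]=\frac{N-N_0}{(N-i)(N-i+1)},\qquad \Pr[\lfloor NX\rfloor=i]=\frac{(1-b)N}{(N-i)(N-i-1)}.$$
Also $\Pr[\lfloor NX\rfloor=0]\ge1-b$. So for every $i$,
$$\Pr[Z=i]\le(1+\delta)\Pr[\lfloor NX\rfloor=i].\tag{3}$$

Call a type *settled* if $h_{P-1}\in\{0,N\}$. Choose $P$ so large that at most a $\delta$ fraction of the types are unsettled and $(N+1)^\Delta\le\delta6^P$. Each unsettled type forms a team by itself.

A settled type has *class* $(t,i)$ if its minimum height is $i$ and $t$ is the first time from $\sigma$ onwards with $h_t=i$. The number of such types is at most
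$$6^P\sum_{\sigma\le t}\Pr[Z=i,\text{ first attained after }t-\sigma\text{ steps}]\le6^P\Pr[Z=i].$$

Take $X_1,\dots,X_\Delta$ from Lemma 2.1. For each time $t$, and each value $(i_1,\dots,i_\Delta)$ that $(\lfloor NX_1\rfloor,\dots,\lfloor NX_\Delta\rfloor)$ takes with probability $\pi>0$, open $\lceil(1+\delta)6^P\pi/\Delta\rceil$ bins with slots labelled $i_1,\dots,i_\Delta$. The labels in a bin sum to at most $N$. By (3), time $t$ has at least $6^P\Pr[Z=i]$ slots labelled $i$, so each type of class $(t,i)$ can be given its own slot. Every non-empty bin is then a team. There are at most $P\big((1+\delta)6^P/\Delta+(N+1)^\Delta\big)$ bins, and the bound follows. ◻

**3.2 The Universe** Let $\eta=\delta/(20P)$, let $w$ be a large integer, and let $T=2^w$. We use vectors $u_1,\dots,u_T\in\{0,1\}^d$, where $d=O(w)$, each with $w$ ones and with pairwise inner products at most $\eta w$.

To obtain them, consider words of length $w$ over an alphabet of size $c=\lceil4^{1/\eta}\rceil$. At most $2^wc^{(1-\eta)w}\le c^w/T$ words agree with a given word in more than $\eta w$ places. We can therefore choose $T$ words greedily and replace each letter by its indicator vector.

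A *node* is a word $x$ over $\mathbb Z_6$ of length less than $P$. A *table* $f$ assigns to each node $x$ vectors $f(x,1),\dots,f(x,|x|+1)\in\mathbb Z_{6w}^d$. The universe consists of all pairs $(\sigma,f)$ with $0\le\sigma<P$. Thus $n=2^{\Theta(w\log w)}$ and $T=n^{\Omega(1/\log\log n)}$.

**Definition 3.3. (Path)** *A key is a sequence $J=(j_1,\dots,j_P)\in[T]^P$. Under $J$, the phase of a table $f$ at a node $x$ is*
$$\sum_{i=1}^{|x|+1}\langle f(x,i),u_{j_i}\rangle \bmod 6w,$$
*and its label at $x$ is $\lfloor\text{phase}/w\rfloor\in\mathbb Z_6$. The path of $f$ is the word $\omega\in\mathbb Z_6^P$ in which $\omega_{t+1}$ is the label at $\omega_1\cdots\omega_t$. The element $(\sigma,f)$ has type $(\sigma,\omega)$.*

The first $t$ letters of a path depend on the key only through $j_1,\dots,j_t$. Under any fixed key, a random table has independent uniform phases, so each type has exactly $n/(P6^P)$ elements.

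A table is *stable* under $J$ if, at every node on its path, the phase modulo $w$ lies in $[5\eta w,(1-5\eta)w)$. For large $w$, the fraction of unstable tables is at most $P(10\eta+2/w)\le\delta$.

The *weight* $y_J(\sigma,f)$ is $h_P(\sigma,\omega)/N$ if $f$ is stable with path $\omega$, and 0 otherwise. The weight of a set is the sum over its elements. Since the heights of a random type form a martingale,
$$y_J(\mathcal U)\ge(N_0/N-\delta)n\ge(b-2\delta)n.\tag{4}$$

**Definition 3.4. (Safe set)** *A non-empty set $S$ of at most $\Delta$ elements is safe for $(j_1,\dots,j_l)$ if $y_{J'}(S)\le1$ for every key $J'$ that begins with $j_1,\dots,j_{l-1}$ and has $j'_l\ne j_l$.*

**Lemma 3.2.** *Fix a key $J$ and a team at time $t$. The elements whose types under $J$ belong to the team can be partitioned into $n/(P6^P)$ sets that are safe for $(j_1,\dots,j_{t+1})$.*

*Proof.* Let the team consist of $(\sigma^a,\omega^a)$ for $1\le a\le k$.

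*Coupling the walks.* For each $a$ we choose a shift $s^a(x)\in\{0,\dots,5\}$ at every node $x$. The shifts define a length-preserving bijection $\psi^a$ on words: $\psi^a(xc)$ is $\psi^a(x)$ followed by the letter $c+s^a(x)$.

For $|x|<t$, let $s^a(x)=\omega^a_{|x|+1}$. Then $\psi^a(0^t)=\omega^a_1\cdots\omega^a_t$.

Treat the other nodes in order of length. Call $a$ *moving* at $x$ if the height determined by $\sigma^a$ and $\psi^a(x)$ is strictly between 0 and $N$. If at least two indices are moving, split them into pairs and triples. Give each pair the shifts $0,3$ and each triple the shifts $0,2,4$. All other shifts are 0.

Suppose that the $k$ heights at such a node sum to at most $N$. If exactly one index is moving, all other heights are 0, so the sum is at most $N$ at every child. Otherwise, (2) shows that the sum is unchanged. By induction,
$$\sum_a h_P(\sigma^a,\psi^a(\omega))\le N\quad\text{for every }\omega\in\mathbb Z_6^P\text{ beginning with }0^t.\tag{5}$$

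*Coupling the tables.* Given a table $f$, form $f^a$ by moving the vectors at each node $x$ to the node $\psi^a(x)$, and adding $s^a(x)$ times the all-ones vector to the first of them. Under every key, this adds $s^a(x)$ to the label. Hence, under every key, if $f$ has path $\omega$ then $f^a$ has path $\psi^a(\omega)$.

Let $F$ be the set of tables with path $0^P$ under $J$. Then $f\mapsto f^a$ is a bijection from $F$ to the tables with path $\psi^a(0^P)$ under $J$.

*Correcting the paths under $J$.* A *twin* of a table is obtained by choosing $r_x\in\{0,\dots,5\}$ at each node $x$ with $|x|\ge t$, and adding $r_xu_{j_{t+1}}$ to the $(t+1)$th vector at $x$. Under $J$, this adds $r_x$ to the label at $x$.

Form a bipartite graph by joining each table with path $\psi^a(0^P)$ to its twins with path $\omega^a$, both paths being taken under $J$. These paths share their first $t$ letters. At a vertex on either side, the required path therefore fixes $r_x$ at exactly $P-t$ nodes and leaves the other values free. The graph is thus regular of positive degree, and has a perfect matching. We obtain a bijection $f\mapsto\tilde f^a$ from $F$ to the tables with path $\omega^a$, where $\tilde f^a$ is a twin of $f^a$.

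*The partition.* The sets $S_f=\{(\sigma^a,\tilde f^a):1\le a\le k\}$, for $f\in F$, partition the elements in question. Let $J'$ begin with $j_1,\dots,j_t$ and have $j'_{t+1}\ne j_{t+1}$. The path $\omega$ of $f$ under $J'$ begins with $0^t$.

Under $J'$, the phases of $\tilde f^a$ and $f^a$ differ by at most $5\eta w$ at every node. So either $\tilde f^a$ is unstable and contributes weight 0, or it has the same path as $f^a$, namely $\psi^a(\omega)$. By (5), $y_{J'}(S_f)\le1$. ◻

**3.3 Space Requirement** Choose the key $J$ uniformly at random. For $l=1,\dots,P$, let the batch $\mathcal B_l$ consist of the sets that are safe for $(j_1,\dots,j_{l-1},j)$ for some $j\in[T]$ and lie in no earlier batch. The least such $j$ is the *colour* of the set. The batch $\mathcal B_l$ and its colours depend only on $j_1,\dots,j_{l-1}$. All singletons lie in $\mathcal B_1$. Definition 3.4 gives the following.

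**Observation 3.1.** *If $S\in\mathcal B_l$ and $y_J(S)>1$, then $S$ has colour $j_l$.*

Independently of $J$, mark each subset of $\mathcal U$ other than the singletons as *deleted*, independently with probability $\delta$. The stream lists the undeleted sets of $\mathcal B_1,\dots,\mathcal B_P$, batch by batch, each batch in lexicographic order. The identifier of a set is the list of its elements. Note that $n\le m\le n^\Delta$.

Call an output *legal* if it names at most $n$ sets, all of them in the stream. If the output is legal, let $Z_l$ be the number of its sets that lie in $\mathcal B_l$ and have colour $j_l$. Otherwise let $Z_l=0$. Put $\gamma=\delta/P$.

**Lemma 3.3.** *For large $w$, every deterministic one-pass algorithm with $s\le\delta\gamma nT$ bits of memory satisfies $\mathbb E[Z_l]\le2\gamma n$ for all $l$.*

*Proof.* Fix all coordinates of $J$ except $j_l$, and all deletions outside $\mathcal B_l$. The memory state $\xi$ after batch $l$ is then determined by the deletions in $\mathcal B_l$, and the output is a function of $\xi$ and $j_l$. Let $O(\xi,j)$ consist of the sets of $\mathcal B_l$ with colour $j$ that are output when the state is $\xi$ and $j_l=j$. For fixed $\xi$, these collections are disjoint.

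Call the deletions *bad* if, for some state $\xi$ and some $D\subseteq[T]$, the union $\bigcup_{j\in D}O(\xi,j)$ has at least $\gamma nT$ sets and none of them is deleted. By a union bound, this has probability at most $2^{s+T}e^{-\delta\gamma nT}$, which is at most $\gamma$ for large $w$.

Suppose that the deletions are not bad. Take $\xi$ to be the actual state, and $D$ to be the values of $j_l$ that give a legal output. Then the average of $Z_l$ over $j_l$ is less than $\gamma n$. As $Z_l\le n$ always holds, the lemma follows. ◻

**Theorem 3.1.** *For every fixed $\Delta\ge2$ and $\varepsilon>0$ there is $c>0$ such that, for infinitely many $n$, every randomised one-pass algorithm that outputs a $(\rho(\Delta)-\varepsilon)$-approximate cover on instances with sets of size at most $\Delta$ uses at least $n^{1+c/\log\log n}$ bits.*

*Proof.* Suppose that such an algorithm uses at most $\delta\gamma nT$ bits. Fix its random bits so that it succeeds with probability at least $2/3$ on our random stream.

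By Lemmas 3.1 and 3.2, the batches contain a partition of $\mathcal U$ into at most $(1/\Delta+3\delta)n$ sets. In expectation, at most $\delta n$ elements lie in deleted sets of this partition, and we can cover them by singletons. By Markov's inequality and Lemma 3.3, each of the events
$$|\mathsf{Opt}|\le(1/\Delta+13\delta)n\qquad\text{and}\qquad\sum_lZ_l\le20\delta n$$
has probability at least $0.9$. So on some stream both hold and the algorithm succeeds.

Let $\mathcal A$ be its output on that stream. For small $\delta$ we have $|\mathcal A|\le\rho|\mathsf{Opt}|\le n$, so $\mathcal A$ is legal. By (4) and Observation 3.1,
$$(b-2\delta)n\le\sum_{S\in\mathcal A}y_J(S)\le|\mathcal A|+20\Delta\delta n .$$
Hence
$$\frac{|\mathcal A|}{|\mathsf{Opt}|}\ge\frac{b-2\delta-20\Delta\delta}{1/\Delta+13\delta},$$
which exceeds $\rho-\varepsilon$ for small $\delta$. This is a contradiction, and $\delta\gamma nT=n^{1+\Omega(1/\log\log n)}$. ◻

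The theorem also holds when identifiers are stream positions, as in the experiments of [5]. Delete nothing, and shuffle each batch independently. In Lemma 3.3, a fixed state $\xi$ now specifies at most $n$ positions for each colour, once oversized outputs are discarded. The probability that at least $k=\lceil\gamma nT\rceil$ sets of $\mathcal B_l$ land in positions specified for their own colours is at most $n^k/k!\le e^{-k}$. The union bound over states then applies as before.

## 4 Falling Prices Algorithm

In one pass, Progressive Greedy [6] takes each set that has at least $\tau$ uncovered elements. It then covers each leftover element with one remembered set. For integral $\tau$, the number $u$ of leftover elements is at most $(\tau-1)|\mathsf{Opt}|$, and the cover has size at most $(n-u)/\tau+u$.

**Observation 4.1.** *Progressive Greedy with integer threshold $\tau\ge1$ has approximation factor at most $\tau-2+(\Delta+1)/\tau$. For $\tau=2$ and $\Delta\in\{2,3\}$, this equals $\rho(\Delta)$.*

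Now let $\Delta\ge4$ and $0<\varepsilon<1$. Put $\tau=\sqrt\Delta/\varepsilon$ and $L=\lceil\varepsilon^{-2}\rceil$. Let $K\ge1/\varepsilon$ be a sufficiently large integer, depending only on $\varepsilon$.

To *record* a subset of the current set is to store it with that set's identifier, unless the subset is already stored. The algorithm also keeps a multiset $H$ of recorded subsets, called *bundles*. We think of each bundle as bought to the extent $1/K$.

**Definition 4.1. (Price)** *Let $\lambda=-\ln(1-b)$ and $g(z)=1-e^{-\lambda(1-z)}$. If an element $v$ lies in $Kz_v$ bundles, its price is $g(z_v)$.*

**Definition 4.2. (Overlap graph)** *The graph $\Gamma$ on $\mathcal U$ joins two elements if at least two bundles contain both.*

Prices fall from $g(0)=b$ to $g(1)=0$. The algorithm buys a bundle when the prices of its elements pay for it, but uses at most one element from each component that $\Gamma$ induces on the remaining part of the current set. This keeps the overlaps between bundles small. To compensate, it records all small connected subsets that it meets.

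```
Algorithm 1: Falling Prices
 1  W ← U;  H ← ∅
 2  foreach set S in the stream do
 3      record every singleton in S
 4      if |S ∩ W| ≥ τ then record S ∩ W and set W ← W \ S
 5      R ← S ∩ W
 6      loop
 7          while some bundle B has |B ∩ R| > L do R ← R \ B
 8          A ← one element of highest price from each component
                of Γ[R], omitting elements of price 0
 9          if the prices in A sum to less than 1 then exit the loop
10          record A and add it to H
11      record every connected subset of Γ[R] of size at most L
12  return the identifiers of a smallest cover of U by recorded subsets
```

**Observation 4.2.** *Each element lies in at most $K$ bundles, and each pair of elements lies in at most two. The algorithm uses $O_\varepsilon(n\log(mn))$ bits.*

*Proof.* An element in $K$ bundles has price 0 and joins no further bundle. In particular, the loop terminates. A new bundle contains no edge of $\Gamma$, which gives the claim about pairs.

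By line 7, two bundles share at most $L$ elements, so $\Gamma$ has maximum degree at most $K^2L$. Every subset recorded in line 11 is the vertex set of a walk with fewer than $2L$ steps in the final graph $\Gamma$. There are $O_\varepsilon(n)$ such walks. The other records have total size at most $(K+2)n$. Line 12 can be carried out by exhaustive search in the same space. ◻

**4.1 Approximation Factor** We use Kahn's fractional form of the Frankl-Rödl-Pippenger theorem.

**Lemma 4.1.** *For all $L$ and $\gamma>0$ there is $\zeta>0$ with the following property. Suppose that a hypergraph with edges of size at most $L$ has non-negative edge weights. Suppose also that the edges containing any vertex have total weight at least 1, and those containing any two distinct vertices have total weight at most $\zeta$. Then there is a cover of the vertices whose number of edges is at most $1+\gamma$ times the total weight.*

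*Proof.* See [10, 11]. ◻

The next lemma rounds the bundles. Its key feature is that each part pays only for its least covered element.

**Lemma 4.2.** *Let $0<\gamma<1$ and $L\ge1/\gamma$, and let $K$ be large in terms of $\gamma$ and $L$. Let $H$ be a multiset of bundles in which each element $v$ lies in $Kz_v\le K$ bundles and each pair lies in at most two. Let $\mathcal C$ partition a set $V$ into parts of size at most $L$. Then $V$ can be covered by at most*
$$(1+\gamma)\frac{|H|}K+\sum_{C\in\mathcal C}\max_{v\in C}(1-z_v)+4\gamma|V|$$
*sets, each of which is a bundle, a part or a singleton.*

*Proof.* While some bundle contains more than $L$ uncovered elements of $V$, take it. This uses at most $\gamma|V|$ bundles. Let $V'$ be the set of elements still uncovered, and let $V''=\{v\in V':z_v\ge\gamma\}$.

Choose independent uniform $\theta_C\in[0,1]$ for the parts. Write $C(v)$ for the part containing $v$, and let
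$$Q=\{v\in V'':\theta_{C(v)}\le z_v\}.$$
Take every part that meets $V'\setminus Q$. A part $C$ is taken with probability at most $\max_{v\in C}(1-z_v)+\gamma$. It remains to cover $Q$.

For a bundle $A$, let $q_A=\Pr[A\cap V''\subseteq Q]$. As $|A\cap V''|\le L$, we have $q_A\ge\gamma^L$. Give the edge $A\cap V''$ the weight $x_A=1/(Kq_A)$ if it lies inside $Q$, and $x_A=0$ otherwise. The expected total weight is $|H|/K$. The weight on any pair is at most $2/(K\gamma^L)$.

Fix $v\in V''$ and condition on $v\in Q$. Let $Y_v$ be the sum of $x_A$ over the bundles that contain $v$ and no other element of $C(v)$. There are between $Kz_v-2L$ and $Kz_v$ such bundles, and each term has conditional mean $1/(Kz_v)$. So the mean of $Y_v$ is at least $1-2L/(\gamma K)$.

Two terms $x_A$ and $x_B$ are conditionally independent unless a part other than $C(v)$ meets both $A\cap V''$ and $B\cap V''$. For a given $A$, the parts meeting $A\cap V''$ contain at most $L^2$ elements, and each element other than $v$ shares at most two bundles with $v$. Hence the variance of $Y_v$ is at most $K(2L^2+1)/(K\gamma^L)^2$. For large $K$, it follows that
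$$\mathbb E[\max(0,1-Y_v)\mid v\in Q]\le\gamma .$$

Add the singleton $\{v\}$ with weight $\max(0,1-Y_v)$ for each $v\in Q$. For large $K$, Lemma 4.1 now applies. It covers $Q$ with at most $(1+\gamma)(|H|/K+\gamma|V|)$ sets in expectation. Adding the three costs shows that some choice of the $\theta_C$ meets the stated bound. ◻

**Theorem 4.1.** *For every $\varepsilon>0$, there is a deterministic one-pass algorithm that, given $\Delta\ge2$, outputs a cover of size at most $(1+\varepsilon)\rho(\Delta)|\mathsf{Opt}|$. It uses $O_\varepsilon(n\log(mn))$ bits, with a constant independent of $\Delta$, and exponential-time post-processing.*

*Proof.* By Observation 4.1 we may assume $\Delta\ge4$. We show that the subsets recorded by Algorithm 1 contain a cover of size at most $(1+11\varepsilon)\rho|\mathsf{Opt}|$. Rescaling $\varepsilon$ then gives the theorem.

*Large pieces.* First take the subsets recorded in line 4. There are at most $n/\tau\le\varepsilon\sqrt\Delta|\mathsf{Opt}|$ of them.

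Next consider $S\in\mathsf{Opt}$. Its set $R$ starts with fewer than $\tau$ elements, which include all elements of $S$ not yet covered. Take the bundles used in line 7, each of which removes more than $L$ elements from $R$.

In line 11, a component with $c>L$ elements is traversed by a walk that visits at most $2c$ vertices, counted with repetition. It is therefore covered by $\lceil2c/L\rceil\le3c/L$ recorded subsets, and we take these too. The cost for $S$ is at most $3\tau/L\le3\varepsilon\sqrt\Delta$.

*Small components.* Let $V$ be the union, over $S\in\mathsf{Opt}$, of the components of size at most $L$ in line 11. Then $|V|\le\tau|\mathsf{Opt}|$, and everything outside $V$ is covered. Keep each element of $V$ in just one of these components. This gives a partition $\mathcal C$ whose parts lie inside recorded subsets.

Let $z_v$ denote final values, and let $v_C$ minimise $z_v$ over $C$. The loop ended for each $S\in\mathsf{Opt}$ and prices never rise, so
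$$\sum_{C\in\mathcal C}g(z_{v_C})\le|\mathsf{Opt}|.\tag{6}$$

Let $G(z)=\int_0^zg$. Each bundle had total price at least 1 when it was added, and $g$ is decreasing. Hence
$$\frac{|H|}K\le\sum_{v\in\mathcal U}\frac1K\sum_{0\le i<Kz_v}g(i/K)\le\sum_{v\in\mathcal U}G(z_v)+\frac{bn}K.\tag{7}$$

We also have
$$G(z)+1-z=G(1)+g(z)/\lambda,$$
since both sides have the same derivative and agree at $z=1$. Apply this identity to the elements $v_C$, and apply $G(z)\le G(1)$ to all other elements. With (6) and (7), we obtain
$$\frac{|H|}K+\sum_{C\in\mathcal C}(1-z_{v_C})\le\Big(\Delta G(1)+\frac1\lambda+\frac\rho K\Big)|\mathsf{Opt}|.$$

Setting $z=0$ in the identity gives $G(1)=1-b/\lambda$. The equation $\phi(b)=1/\Delta$ says that $\Delta b-1=\Delta(1-b)\lambda$. Therefore
$$\Delta G(1)+\frac1\lambda=\Delta-\frac{\Delta b-1}\lambda=\Delta b=\rho .$$

*Conclusion.* Apply Lemma 4.2 with $\gamma=\varepsilon^2$, noting that $4\gamma|V|\le4\varepsilon\sqrt\Delta|\mathsf{Opt}|$. The whole cover has size at most
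$$\big((1+\varepsilon^2)(1+\varepsilon)\rho+8\varepsilon\sqrt\Delta\big)|\mathsf{Opt}|\le(1+11\varepsilon)\rho\,|\mathsf{Opt}|. \qquad ◻$$

## 5 Multi-Pass Falling Prices

Falling Prices can replace the last pass of Progressive Greedy.

**Theorem 5.1.** *For every $\varepsilon>0$ and $p\ge1$, there is a deterministic $p$-pass algorithm that, given $\Delta\ge2$, has approximation factor $(1+\varepsilon)(p+1)(\Delta/2)^{1/(p+1)}$. It uses $O_\varepsilon(n\log(mn))$ bits and exponential-time post-processing.*

*Proof.* Let $r=(\Delta/2)^{1/(p+1)}$. In pass $j<p$, take every set with at least $\Delta/r^j$ uncovered elements. Before this pass, each set has at most $\Delta/r^{j-1}$ uncovered elements, so the pass takes at most $r|\mathsf{Opt}|$ sets.

After $p-1$ passes, each set has at most $\Delta'=\lfloor2r^2\rfloor$ uncovered elements, and $\Delta'\ge2$. Apply Theorem 4.1 to these elements. Since $\rho(\Delta')<2r$, the cover has size at most $\big(p-1+2(1+\varepsilon)\big)r|\mathsf{Opt}|$. ◻

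## 6 Conclusions and Future Work

We have shown that, for each fixed $\Delta\ge2$, the infimum of the factors achievable by one-pass semi-streaming algorithms that output a cover is $\rho(\Delta)$.

Three questions remain. Can the factor $\sqrt{2\Delta}$ be approached in polynomial time, as practical use would require? Is it still optimal when $\Delta$ is a power of $n$, where our algorithm applies but our lower bound does not? Finally, is the leading constant in Theorem 5.1 optimal for $p\ge2$?

## A Proof of Lemma 2.1

**Lemma A.1.** *Consider finitely many distributions with non-decreasing densities on bounded intervals $[a_i,c_i]$ and with means $\mu_i$. If the slack $\sum_i(c_i-\mu_i)$ is at least $\max_i(c_i-a_i)$, then they have a coupling with constant sum.*

*Proof.* This is the theorem of Wang and Wang [13] on monotone densities. The other half of their mean condition, $\sum_i(\mu_i-a_i)\ge\max_i(c_i-a_i)$, follows because $\mu_i-a_i\ge c_i-\mu_i$. ◻

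*Proof of Lemma 2.1.* We may permute the coordinates at random, so only their average distribution needs to be (1).

*The cases $\Delta=2,3$.* If $Y$ is uniform on $[0,1/(1-b)]$, then $\max(0,1-1/Y)$ has distribution (1). For $\Delta=2$, apply this map to $(Y,4-Y)$ with $Y$ uniform on $[0,4]$. For $\Delta=3$, apply it to $(Y',Y,4-Y)$ with $Y'$ uniform on $[0,1]$ and $Y$ uniform on $[1,3]$. In both cases the sum is at most 1, because $1/Y+1/(4-Y)\ge1$.

For $\Delta\ge4$, let $f(s)=(1-s)^{-2}$ and $D=\Delta-\rho$. Let $\nu$ be the measure with density $Df$ on $[0,b]$, which is $\Delta$ times the continuous part of (1). It has mass $\rho$, and $\int s\,d\nu=\Delta\phi(b)=1$. It suffices to construct a random list of at most $\Delta$ numbers with sum 1, whose expected number of entries in each interval $I$ is $\nu(I)$. Padding the list with zeros then proves the lemma.

*The case $\Delta\ge6$.* The series for $\phi$ shows that $\rho=b/\phi(b)$ increases with $\Delta$, and that $\Delta/\rho^2=\phi(b)/b^2$ decreases. Let $k=\lfloor\rho\rfloor$, $\alpha=\rho-k$ and $a=\alpha/(\Delta-k)$. The following values are truncated.

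| $\Delta$ | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|
| $b$ | 0.518 | 0.484 | 0.456 | 0.432 | 0.412 |
| $\rho$ | 3.111 | 3.390 | 3.650 | 3.894 | 4.124 |
| $a$ | 0.037 | 0.097 | 0.130 | 0.149 | 0.020 |

Thus $3\le k<\Delta$. We claim that
$$a\le\frac1{k+2}\qquad\text{and}\qquad a+(k-1)b\ge1.\tag{8}$$
For $\Delta\le9$, this follows from the table. For $\Delta\ge10$ we have $k\ge4$ and $\Delta\ge2k+2$, using $\Delta>k^2/2$ when $k\ge5$. This gives the first inequality. For the second, $\rho b=\rho^2/\Delta\ge5/3$, so $(k-1)b\ge\frac{k-1}{k+1}\rho b\ge1$.

It follows that $a<1/k\le b$. Integrating gives $\nu[0,a]=\alpha$, and hence $\nu[a,b]=k$.

Let $\mu(u,v)$ be the mean of $\nu$ conditioned on $[u,v]$. Integration gives $\mu(u,v)=u+(v-u)\phi(y)/y^2$, where $y=(v-u)/(1-u)\le b$. Since $\phi(y)/y^2\le\Delta/\rho^2\le2/3$,
$$v-\mu(u,v)\ge(v-u)/3.\tag{9}$$

If $\alpha=0$, then by (8) Lemma A.1 applies to $k$ copies of $\nu/k$, and we are done. Otherwise let $\bar a=\mu(0,a)$, which is at most $2a/3$. By (8) and (9),
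$$\mu(a,1/k)\le\frac1k-\frac{2a}{3k}\le\frac{1-\bar a}k\le\frac{1-\alpha\bar a}k=\mu(a,b).$$
So some $c\in[1/k,b]$ satisfies $\mu(a,c)=(1-\bar a)/k$. Moreover,
$$\frac{\bar a}k\,\nu[a,c]=\int_a^c\Big(\frac1k-s\Big)d\nu\ge\int_a^b\Big(\frac1k-s\Big)d\nu=\alpha\bar a,$$
so $\nu[a,c]\ge\alpha k$.

Let $\nu_1$ be the multiple of $\nu|_{[a,c]}$ with mass $\alpha k$, and let $\nu_2=\nu|_{[a,b]}-\nu_1$. Then $\nu_2$ has a non-negative, non-decreasing density on $[a,b]$. Its mass is $(1-\alpha)k$ and its mean is $1/k$. We draw the list as follows, normalising each measure.

- With probability $1-\alpha$, draw $k$ entries from $\nu_2$. The slack is $kb-1$, which is at least $b-a$ by (8).
- With probability $\alpha$, draw one entry from $\nu|_{[0,a]}$ and $k$ entries from $\nu_1$. The slack is $a+kc-1$. This is at least $a$ because $c\ge1/k$, and at least $k(c-a)/3\ge c-a$ by (9).

In both cases the means sum to 1, so Lemma A.1 provides a coupling with sum 1.

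*The cases $\Delta=4,5$.* Here $2<\rho<3$ and $b>1/2$. Put $q=1-b$, and define $\kappa$ and $x<q$ by
$$2-\frac1b-\kappa\Big(b-\frac12\Big)=\frac{3-\rho}D,\qquad \frac qb-\frac{(q-x)^2}{b(1-x)^2}=\frac{2(\rho-2)}D .$$
Their rounded values are as follows.

| $\Delta$ | $b$ | $\kappa$ | $x$ | $f(x)$ | $f(q)$ |
|---|---|---|---|---|---|
| 4 | 0.617596 | 0.294 | 0.3495 | 2.36 | 2.62 |
| 5 | 0.561497 | 2.134 | 0.3333 | 2.25 | 3.17 |

In both cases, $f(q)-f(x)\le\kappa\le f(q)$ and $b-x\le q$.

Let $f_0(s)=\min(f(s),f(x))$ on $[0,q]$, and let $f_2(s)=f(\min(s,1-s))-\kappa$ on $[q,b]$. Both are zero elsewhere. Let $f_1=f-f_0-f_2$. Then $f_1$ equals 0 on $[0,x]$, $f-f(x)$ on $[x,q)$, $\kappa$ on $(q,1/2]$, and $\kappa+f(s)-f(1-s)$ on $[1/2,b]$.

Thus all three densities are non-negative, $f_0$ is non-decreasing on $[0,q]$, $f_1$ is non-decreasing on $[x,b]$, and $f_2$ is symmetric about $1/2$. By the choice of $\kappa$ and $x$, the masses of $Df_0$, $Df_1$ and $Df_2$ are $2(\rho-2)$, $\rho-2$ and $2(3-\rho)$.

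With probability $3-\rho$, output $(Y,1-Y)$, where $Y$ has density proportional to $f_2$. With probability $\rho-2$, draw two entries according to $f_0$ and one according to $f_1$. These three means sum to 1, because $\int s\,d\nu=1$. The slack is $2q+b-1=q$, and all three intervals have length at most $q$. Lemma A.1 completes the proof. ◻
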